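\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\osLip}{\mathsf{osLip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\mrow}{m_{\mathrm{row}}}
\newcommand{\mcol}{m_{\mathrm{col}}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Contractivity Estimates for Implicit Runge--Kutta Dynamics\\ by Stage Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawano and Bullo proved that a well-defined, algebraically stable Runge--Kutta method with a nonzero weight vector turns a Lipschitz vector field that is strongly contracting in a Euclidean norm into a strongly contracting map, for every step size and with an explicit factor. We give a short, self-contained proof. Apart from the classical energy inequality, it uses only a weighted average of the stage equations. The resulting factor involves no matrix norm and never exceeds theirs. Averaging also gives one elementary proof for the weighted $\ell_1$- and $\ell_\infty$-norms, under restrictions on the coefficients and the step size. For these two norms, a scalar counterexample shows that the statements of Kawano and Bullo need a change in one hypothesis, and we prove corrected versions.
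\end{abstract}

\section{Introduction}

\emph{Problem Description and Motivation:}
Trajectories of a strongly contracting system approach one another exponentially fast. A discretization is useful for fixed-point computation and stability analysis when it inherits this property with a known factor. Kawano and Bullo~\cite{KB} give conditions under which implicit Runge--Kutta methods do so. Their central result concerns algebraically stable methods and Euclidean norms, and it has companions for the $\ell_1$- and $\ell_\infty$-norms. Our aim is to prove these results by more direct means.

\medskip
\emph{Literature Review:}
Butcher~\cite{B75} introduced B-stability, the preservation of non-expansiveness in a Euclidean norm. Burrage and Butcher~\cite{BB} and Crouzeix~\cite{C} derived it from algebraic stability by an energy inequality; see~\cite[Section IV.12]{HW}. Hairer and Zennaro~\cite{HZ} studied the best factor available from a one-sided Lipschitz constant alone. For the implicit midpoint method, whose step is a reflected resolvent, bounds that also use a Lipschitz constant go back to Lions and Mercier~\cite{LM}, and Giselsson~\cite{G} found the tight one. In general norms, the standard device is to write a step as a convex combination of Euler steps~\cite{SO,K}. Euler steps in the $\ell_1$- and $\ell_\infty$-norms are analyzed in~\cite{DJPB}.

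The closest work is~\cite{KB}. Its Euclidean proof quotes the energy inequality, estimates each stage from below, and passes the resulting system of inequalities through an induced matrix seminorm. Its non-Euclidean proof inverts the full stage map. That step relies on an auxiliary differential equation, on weak pairings on the product of the stage spaces, and on an inverse theorem from~\cite{DJPB}.

\medskip
\emph{Contributions:}
First, we prove the Euclidean theorem of~\cite{KB} at full strength, zero weights included (Theorem~\ref{thm:two}). We keep the classical energy inequality and derive it in two lines. The simplification lies in the passage from weak to strong contractivity: we average the stage equations \emph{before} taking norms. This decouples the stages and replaces the system of inequalities by a single scalar one. The factor obtained is an explicit expression in the coefficients, and one more line shows that it is at most the factor of~\cite{KB}.

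Second, we treat the $\ell_1$- and $\ell_\infty$-norms together, under sign, dominance and step-size conditions (Theorem~\ref{thm:one}). The proof uses the uniform average of the stage equations, which already appears in~\cite{KB}, and the triangle inequality. It needs no auxiliary dynamics, inverse map or Jacobian. We do not prove the two non-Euclidean statements of~\cite{KB} exactly as printed, because they are false in that form (Section~\ref{sec:counter}). They hold once column sums of the coefficient matrix are replaced by row sums.

Third, a small change in the Euclidean proof gives, under the same assumptions, one factor valid for all algebraically stable methods of order at least three (Proposition~\ref{prop:sharp}).

\medskip
\emph{Organization:}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:imp} presents the averaging identity, the preservation results with the Euclidean proof, and examples. Section~\ref{sec:con} summarizes, and the appendix contains the remaining proofs. No proof relies on a cited result.

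\medskip
\emph{Notation:}
We write $\one$ for the all-ones vector, $I$ for the identity matrix, $[b]$ for the diagonal matrix with diagonal $b$, and $|A|$ for the entrywise absolute value of $A$. Vector inequalities are entrywise, and $\sign(0)=0$. For $P\succ0$ and $\eta\in\bR^n_{>0}$, we use the following norms and pairings on $\bR^n$:
\begin{align*}
\|z\|_{2,P^{1/2}}&=(z^\top Pz)^{1/2},
&\llbracket d;z\rrbracket&=\langle d,z\rangle=z^\top Pd,\\
\|z\|_{1,[\eta]}&=\textstyle\sum_i\eta_i|z_i|,
&\llbracket d;z\rrbracket&=\|z\|_{1,[\eta]}\sign(z)^\top[\eta]d,\\
\|z\|_{\infty,[\eta]^{-1}}&=\textstyle\max_i|z_i|/\eta_i,
&\llbracket d;z\rrbracket&=\max\{z_id_i/\eta_i^2:\ |z_i|/\eta_i=\|z\|_{\infty,[\eta]^{-1}}\}.
\end{align*}
For nonzero $b\ge0$ in $\bR^s$, set $\|\xi\|_b=(\sum_jb_j\xi_j^2)^{1/2}$ for vectors and $\|N\|_b=\sup\{\|N\xi\|_b:\|\xi\|_b=1\}$ for matrices. Both are written $\|\cdot\|_{2,[b]^{1/2}}$ in~\cite{KB}.

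\section{Problem Setup}\label{sec:setup}

Throughout, $f:\bR\times\bR^n\to\bR^n$ is continuous. The conditions $\Lip(f)\le\ell$ and $\osLip(f)\le-\lambda$ mean, respectively, that for all $t,y,y'$,
\[
\|f(t,y)-f(t,y')\|\le\ell\|y-y'\|,\qquad
\llbracket f(t,y)-f(t,y');y-y'\rrbracket\le-\lambda\|y-y'\|^2 .
\]
Let $A\in\bR^{s\times s}$, $b,c\in\bR^s$ and $h>0$. One Runge--Kutta step for $\dot x=f(t,x)$ maps $x$ to $x^+$, where
\begin{equation}\label{eq:rk}
y_i=x+h\sum_{j=1}^sa_{ij}f(t+c_j,y_j)\quad(1\le i\le s),\qquad
x^+=x+h\sum_{j=1}^sb_jf(t+c_j,y_j).
\end{equation}
The step is \emph{well-defined} if, for every $(t,x)$, the stage equations for $y_1,\dots,y_s$ have exactly one solution. We then write $x^+=g(t,x)$.

\begin{defn}\textbf{(Strong Contractivity)}
The system $\dot x=f(t,x)$ is \emph{strongly infinitesimally contracting with rate} $\lambda>0$ if $\osLip(f)\le-\lambda$. The map $g$ is \emph{strongly contracting with factor} $\rho\in[0,1)$ if $\Lip(g)\le\rho$.
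\end{defn}

\section{Implicit Runge--Kutta Methods}\label{sec:imp}

\subsection{Averaging the Stage Equations}

Apply~\eqref{eq:rk} at the same time $t$ to two points $x$ and $x'$, and set
\[
u=x-x',\quad u^+=x^+-(x')^+,\quad z_j=y_j-y_j',\quad
w_j=h\bigl(f(t+c_j,y_j)-f(t+c_j,y_j')\bigr).
\]
Then
\begin{equation}\label{eq:inc}
z_i=u+\sum_ja_{ij}w_j,\qquad u^+=u+\sum_jb_jw_j .
\end{equation}
For any $p\in\bR^s$, multiplying the $i$th stage equation by $p_i$ and summing gives
\begin{equation}\label{eq:avg}
(\one^\top p)\,u=\sum_j\bigl(p_jz_j-(A^\top p)_jw_j\bigr).
\end{equation}
The $j$th summand involves only the $j$th stage. We take $p=b$ for Euclidean norms and, following~\cite{KB}, $p=\one/s$ for the other two.

\subsection{Contractivity Preservation}\label{sec:cp}

\begin{thm}\label{thm:two}
\textbf{\textup{(Preservation in $\ell_2$-Norms)}}
Equip $\bR^n$ with $\|\cdot\|=\|\cdot\|_{2,P^{1/2}}$, let $h>0$, and suppose that
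\begin{enumerate}
\item the step~\eqref{eq:rk} is well-defined;
\item $\osLip(f)\le-\lambda$ and $\Lip(f)\le\ell$, with $\lambda,\ell>0$;
\item the method is algebraically stable, that is, $b\ge0$ and $M:=[b]A+A^\top[b]-bb^\top\succeq0$; and $b\ne0$.
\end{enumerate}
Set $\beta=\|b\|_1$ and $N=I+h\ell|A|$. Let $\theta_j=(A^\top b)_j/b_j$ if $b_j>0$ and $\theta_j=0$ otherwise, and let $r_j=1+h\ell|\theta_j|$. Then $g$ is strongly contracting, and
\begin{equation}\label{eq:main}
\Lip(g)^2\;\le\;1-\frac{2h\lambda\beta^2}{\|r\|_b^2}\;\le\;1-\frac{2h\lambda\beta}{\|N\|_b^2}\;<\;1 .
\end{equation}
\end{thm}

The bound involving $N$ is the square of the factor $\rho_2$ in~\cite[Section 4.2]{KB}. The condition $b\ne0$ is tacit there: if $b=0$, then $g(t,x)=x$ and $\rho_2$ is undefined.

\begin{proof}
If $b_j=0$, then $M_{jj}=0$, so $M\succeq0$ forces $b_ia_{ij}=M_{ij}=0$ for all $i$. Hence $(A^\top b)_j=b_j\theta_j$ for every $j$. Also, $\|N\xi\|_b$ depends only on the entries $\xi_j$ with $b_j>0$, so $\|N\|_b<\infty$.

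Applying $M\succeq0$ to each coordinate of $w_1,\dots,w_s$ in an orthonormal basis gives
\[
\Bigl\|\sum_ib_iw_i\Bigr\|^2\le2\sum_{i,j}b_ia_{ij}\langle w_i,w_j\rangle=2\sum_ib_i\langle w_i,z_i-u\rangle .
\]
Adding $\|u\|^2+2\sum_ib_i\langle w_i,u\rangle$ to both sides yields the energy inequality
\begin{equation}\label{eq:energy}
\|u^+\|^2\le\|u\|^2+2\sum_ib_i\langle w_i,z_i\rangle\le\|u\|^2-2h\lambda\sum_ib_i\|z_i\|^2 .
\end{equation}
By~\eqref{eq:avg} with $p=b$, the bound $\|w_j\|\le h\ell\|z_j\|$, and Cauchy--Schwarz,
\begin{equation}\label{eq:lower}
\beta\|u\|=\Bigl\|\sum_jb_j(z_j-\theta_jw_j)\Bigr\|\le\sum_jb_jr_j\|z_j\|\le\|r\|_b\Bigl(\sum_jb_j\|z_j\|^2\Bigr)^{1/2}.
\end{equation}
Since $\|r\|_b>0$, substituting~\eqref{eq:lower} into~\eqref{eq:energy} proves the first inequality in~\eqref{eq:main}.

For the other two, note that $b_jr_j\le(N^\top b)_j$. Thus $\|r\|_b^2\le b^\top Nr\le\sqrt\beta\,\|Nr\|_b$ by Cauchy--Schwarz, and so $\|r\|_b\le\sqrt\beta\,\|N\|_b<\infty$.
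\end{proof}

The observation on zero weights and inequality~\eqref{eq:energy} are classical~\cite{BB,C,HW}. The step that differs from~\cite{KB} is~\eqref{eq:lower}. The matrix $N$ serves only to compare the two factors.

We turn to the other two norms. Define
\begin{gather*}
v=b-\tfrac1sA^\top\one,\qquad v_{\min}=\min_jv_j,\\
\mrow=\max_i\Bigl(-\lambda a_{ii}+\ell\sum_{j\ne i}|a_{ij}|\Bigr),\qquad
\mcol=\max_j\Bigl(-\lambda a_{jj}+\ell\sum_{i\ne j}|a_{ij}|\Bigr).
\end{gather*}

\begin{thm}\label{thm:one}
\textbf{\textup{(Preservation in $\ell_1$- and $\ell_\infty$-Norms)}}
Equip $\bR^n$ with either $\|\cdot\|_{1,[\eta]}$ or $\|\cdot\|_{\infty,[\eta]^{-1}}$. Let $\hat\ell_i$ be a Lipschitz constant of $f_i$ in the variable $x_i$, valid for all values of the other variables. Suppose that
\begin{enumerate}
\item the step~\eqref{eq:rk} is well-defined;
\item $\osLip(f)\le-\lambda$ and $\Lip(f)\le\ell$, with $\lambda,\ell>0$;
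\item $a_{jj}\ge0$, $v_j\ge0$ and $hs\hat\ell_iv_j\le1$ for all $i\le n$ and $j\le s$.
\end{enumerate}
Then $g$ is strongly contracting with factor
\begin{align}
&\frac{1-h\lambda v^\top\one}{1-h\mrow}&&\text{if }\ \mrow<\lambda v^\top\one,\label{eq:row}\\
&\frac{1-h\lambda sv_{\min}}{1-h\mcol}&&\text{if }\ \mcol<\lambda sv_{\min}.\label{eq:col}
\end{align}
\end{thm}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Both non-Euclidean theorems in~\cite[Section 4.2]{KB} assume $\mcol<\lambda v^\top\one$, and Section~\ref{sec:counter} shows that this is not enough. For the $\ell_\infty$-norm the discrepancy appears to be a transposition of indices, since the factor stated there is exactly~\eqref{eq:row}. For the $\ell_1$-norm the stated factor is $(1-h\lambda v^\top\one)/(1-h\mcol)$. Theorem~\ref{thm:one} recovers that statement whenever $\mrow\le\mcol$ or the entries of $v$ are equal.

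Finally, because the stages in~\eqref{eq:lower} are decoupled, each summand can be estimated more carefully. Neither theorem above depends on this refinement.

\begin{prop}\label{prop:sharp}
\textbf{\textup{(Refined Euclidean Factor)}}
Under the assumptions of Theorem~\ref{thm:two},
\begin{equation}\label{eq:sharp}
\Lip(g)^2\le1-\frac{2h\lambda\beta^2}{\sum_jb_jq_j},\qquad q_j:=1+2h\lambda\theta_j+h^2\ell^2\theta_j^2 .
\end{equation}
If, in addition, $\gamma=A\one$ satisfies the order conditions $\sum_jb_j=1$, $\sum_jb_j\gamma_j=\frac12$ and $\sum_jb_j\gamma_j^2=\frac13$, then
\begin{equation}\label{eq:univ}
\Lip(g)^2\le\frac{1-h\lambda+h^2\ell^2/3}{1+h\lambda+h^2\ell^2/3}.
\end{equation}
\end{prop}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Examples}

In the first two examples, the step is assumed well-defined, $\osLip(f)\le-\lambda<0$, and $\Lip(f)\le\ell$.

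\subsubsection{Implicit Midpoint Method}
Here $A=\frac12$, $b=1$ and $\theta=v=\frac12$. In a Euclidean norm, both bounds in~\eqref{eq:main} equal $1-2h\lambda/(1+h\ell/2)^2$. Proposition~\ref{prop:sharp} improves this to $1-2h\lambda/(1+h\lambda+h^2\ell^2/4)$, the square of the tight factor in~\cite[Theorem 6.3]{G}. In the other two norms, Theorem~\ref{thm:one} gives the factor $(2-h\lambda)/(2+h\lambda)$ for $h\ell\le2$, as in~\cite{KB}.

\subsubsection{Gauss and Radau Methods}
The Gauss, Radau IA and Radau IIA methods with $s\ge2$ are algebraically stable and have order at least three~\cite{HW}. In a Euclidean norm they therefore all satisfy~\eqref{eq:univ}. With $h=\sqrt3/\ell$, this gives $\Lip(g)^2\le(2\ell-\sqrt3\lambda)/(2\ell+\sqrt3\lambda)$, whatever the number of stages.

\subsubsection{A Counterexample to the Column Condition}\label{sec:counter}
Let $n=1$ and $f(t,x)=-x$, so that $\lambda=\ell=\hat\ell_1=1$ in every norm. Take
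\[
h=\frac16,\qquad
A=\begin{bmatrix}6&0&0\\-6&0&-3/2\\0&-3/2&0\end{bmatrix},\qquad
b=\begin{bmatrix}2\\-1/2\\-1/2\end{bmatrix}.
\]
The stage equations $(I+hA)y=x\one$ have the unique solution $y=(\frac12,\frac{28}{15},\frac{22}{15})^\top x$. The diagonal of $A$ is nonnegative, $v=(2,0,0)^\top$, and
\[
\mcol=\tfrac32<2=\lambda v^\top\one,\qquad h\lambda v^\top\one=\tfrac13\le1,\qquad hs\hat\ell_1\max_jv_j=1 .
\]
Thus every printed hypothesis of the $\ell_1$- and $\ell_\infty$-theorems of~\cite{KB} holds, and the former asserts the factor $8/9$. However, $g(t,x)=x-hb^\top y=\frac{10}{9}x$, which is expansive.

\section{Conclusion}\label{sec:con}

For algebraically stable methods applied to Lipschitz, strongly contracting vector fields, one average of the stage equations upgrades the Euclidean energy inequality to strong contractivity, with a factor at least as good as that of~\cite{KB}. In the $\ell_1$- and $\ell_\infty$-norms, under the corrected coefficient conditions and the step-size restriction, the uniform average reduces the problem to an estimate for one Euler step. We do not claim that the multi-stage factors are optimal.

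\appendix
\section{Proofs of Results in Section~\ref{sec:cp}}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

The following estimates are known~\cite[Lemmas 19(ii) and 22]{DJPB}. We include a proof that avoids differentiation.

\begin{lem}\label{lem:euler}
\textbf{\textup{(Euler Steps)}}
Let the norm, $f$ and $\hat\ell_i$ be as in Theorem~\ref{thm:one}. Let $z=y-y'$, $d=f(t,y)-f(t,y')$ and $\tau\ge0$. Then
\begin{align}
\|z+\tau d\|&\le(1-\tau\lambda)\|z\|\qquad\text{if }\tau\max_i\hat\ell_i\le1,\label{eq:fwd}\\
\|z-\tau d\|&\ge(1+\tau\lambda)\|z\|.\label{eq:bwd}
\end{align}
\end{lem}

\begin{proof}
We suppress $t$. Rescaling the coordinates reduces to $\eta=\one$ and leaves $\lambda$ and $\hat\ell_i$ unchanged. For $\tau$ as in~\eqref{eq:fwd}, the function $T_i(y)=y_i+\tau f_i(y)$ is nondecreasing in $y_i$.

For the $\ell_\infty$-norm, let $\delta=\|z\|>0$ and fix $i$. Obtain $\tilde y$ from $y$ by raising its $i$th entry to $y_i'+\delta$. Then $\tilde y-y'$ has norm $\delta$, attained at entry $i$, so $\osLip(f)\le-\lambda$ gives $f_i(\tilde y)-f_i(y')\le-\lambda\delta$. Hence
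\[
T_i(y)-T_i(y')\le T_i(\tilde y)-T_i(y')\le(1-\tau\lambda)\delta .
\]
Exchanging $y$ and $y'$ proves~\eqref{eq:fwd}.

For the $\ell_1$-norm, pass from $y'$ to $y$ one coordinate at a time. The lengths of these moves add up to $\|z\|$, so it suffices to treat $z=\delta e_j$, where $\delta>0$ and $e_j$ is a coordinate vector. Set $\sigma_j=0$ and $\sigma_i=\sign(d_i)$ for $i\ne j$. For $\varepsilon>0$, the vector $z+\varepsilon\sigma$ has sign $e_j+\sigma$, so
\[
(e_j+\sigma)^\top\bigl(f(y+\varepsilon\sigma)-f(y')\bigr)\le-\lambda\|z+\varepsilon\sigma\| .
\]
Letting $\varepsilon\to0$ gives $d_j+\sum_{i\ne j}|d_i|\le-\lambda\delta$. Since $\delta+\tau d_j\ge0$ by the monotonicity of $T_j$,
\[
\|z+\tau d\|=\delta+\tau d_j+\tau\sum_{i\ne j}|d_i|\le(1-\tau\lambda)\delta .
\]

For~\eqref{eq:bwd} in either norm, choose $\varepsilon>0$ small enough for~\eqref{eq:fwd} to apply with step $\varepsilon$. The identity $\varepsilon(z-\tau d)=(\varepsilon+\tau)z-\tau(z+\varepsilon d)$ gives
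\[
\varepsilon\|z-\tau d\|\ge(\varepsilon+\tau)\|z\|-\tau(1-\varepsilon\lambda)\|z\|=\varepsilon(1+\tau\lambda)\|z\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By~\eqref{eq:inc} and~\eqref{eq:avg} with $p=\one/s$, we have $u^+=\frac1s\sum_j(z_j+sv_jw_j)$. Estimate~\eqref{eq:fwd} with $\tau=hsv_j$ shows that $1-h\lambda sv_j\ge0$ (take any $z\neq0$) and that
\begin{equation}\label{eq:out}
\|u^+\|\le\frac1s\sum_j(1-h\lambda sv_j)\|z_j\| .
\end{equation}
Next, $z_i-a_{ii}w_i=u+\sum_{j\ne i}a_{ij}w_j$, so~\eqref{eq:bwd} with $\tau=ha_{ii}$ gives
\[
(1+h\lambda a_{ii})\|z_i\|\le\|u\|+h\ell\sum_{j\ne i}|a_{ij}|\,\|z_j\| .
\]
Choosing $i$ with $\|z_i\|$ largest, or else summing over $i$, we obtain respectively
\[
(1-h\mrow)\max_j\|z_j\|\le\|u\|,\qquad(1-h\mcol)\,\frac1s\sum_j\|z_j\|\le\|u\| .
\]
The condition in~\eqref{eq:row} gives $1-h\mrow>1-h\lambda v^\top\one\ge0$, and the condition in~\eqref{eq:col} gives $1-h\mcol>1-h\lambda sv_{\min}\ge0$. In each case the stated factor lies in $[0,1)$, and substituting the corresponding bound into~\eqref{eq:out} completes the proof.
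\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Since $\lambda\le\ell$, we have $q_j\ge(1+h\lambda\theta_j)^2\ge0$. Let $D_j=-\langle w_j,z_j\rangle$, so that $D_j\ge h\lambda\|z_j\|^2$. Expanding the square gives
\[
h\lambda\|z_j-\theta_jw_j\|^2\le h\lambda(1+h^2\ell^2\theta_j^2)\|z_j\|^2+2h\lambda\theta_jD_j\le q_jD_j .
\]
The equality in~\eqref{eq:lower}, the triangle inequality and Cauchy--Schwarz now yield
\[
h\lambda\beta^2\|u\|^2\le\Bigl(\sum_jb_j\sqrt{q_jD_j}\Bigr)^2\le\Bigl(\sum_jb_jq_j\Bigr)\Bigl(\sum_jb_jD_j\Bigr).
\]
Taking $u\ne0$ shows that $\sum_jb_jq_j>0$. The first inequality in~\eqref{eq:energy} reads $\|u^+\|^2\le\|u\|^2-2\sum_jb_jD_j$, and~\eqref{eq:sharp} follows.

Under the order conditions, $\one^\top M\one=2b^\top\gamma-1=0$, so $M\succeq0$ gives $M\one=0$. This is the classical relation $(A^\top b)_j=b_j(1-\gamma_j)$; see~\cite{HW}. Hence $\sum_jb_j\theta_j=\frac12$ and $\sum_jb_j\theta_j^2=\frac13$. Therefore $\sum_jb_jq_j=1+h\lambda+h^2\ell^2/3$, which turns~\eqref{eq:sharp} into~\eqref{eq:univ}.\qed

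\end{document}
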